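# The Hardness of Discovering Two Bucket Orders from Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gionis, Mannila, Puolamäki and Ukkonen gave a constant-factor approximation algorithm for fitting a bucket order to a pair order matrix, and proposed mixtures of bucket orders as the next step. We show that their guarantee fails already at two components. With equal or freely chosen weights, fitting two bucket orders is at least as hard to approximate as Min-UnCut. This holds even if the input is a partial order and the output may have any number of components. By a recent hardness theorem for Min-UnCut, no constant ratio is possible unless P = NP.

The hardness comes from noise. We give a coupled pivot algorithm that finds an exact two-component fit in polynomial time whenever one exists. On $n$ items, if the best fit has average error $\varepsilon$ per entry, the algorithm achieves $O(\sqrt{\varepsilon}\,\log^{1/4} n)$ in expectation. For fixed weights other than $(\frac12,\frac12)$ and $(\frac13,\frac23)$, a constant ratio is attainable.

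**Keywords:** Ranking, bucket order, mixture, hardness of approximation

## 1. INTRODUCTION

Precedence data often pools several sources. Viewers of movies may fall into two camps, and fossil sites may be dated by two methods that disagree. A single ranking then describes neither source well, because a sharp disagreement looks like a tie.

A bucket order is a ranking in which ties are permitted. Gionis et al. [11] studied how to find the bucket order closest in $L_1$ to a matrix of pairwise precedence frequencies. Their pivot algorithm has approximation ratio 9, and ratio 3 when the matrix represents a partial order. It reads only $O(n\log n)$ entries in expectation. They ended by suggesting mixtures of several bucket orders. Aledo, Gámez and Rosete [3] later formulated this problem and reported much better fits with two components, using local search.

In this paper we ask how much of the theory in [11] extends to two components. Our main result is that the constant ratio does not. Any approximation algorithm for two components, with equal or free weights, yields one for Min-UnCut, at the price of a factor 2 and a polynomial increase in size. A recent preprint [15] proves Min-UnCut NP-hard to approximate within any constant, and the same hardness was known earlier under the Unique Games Conjecture [13]. Our hard inputs are partial orders, the case in which [11] has its best guarantee. The bound also holds for algorithms that may use arbitrarily many components to compete with the best two.

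The difficulty is that an entry of the matrix may show that two sources disagree without showing which source said what. We prove that this ambiguity is the only obstacle. Suppose the entries have been attributed to the sources so that a weak condition on triples holds outside $h$ pairs. Then two coupled runs of the pivot algorithm produce two bucket orders while changing $O(h)$ entries in expectation. The condition can be expressed in 2-SAT. This gives a polynomial-time test for an exact fit, and a guarantee under noise.

Section 2 defines the problem, and Section 3 proves the lower bounds. Section 4 presents the coupled pivot algorithm. Section 5 treats unambiguous weights and unknown weights. We discuss earlier work in Section 6 and open questions in Section 7.

## 2. BASIC DEFINITIONS

Let $M$ be a set of $n\ge2$ items. A *pair order matrix* $C$ has rational entries in $[0,1]$ with $C_{tu}+C_{ut}=1$. A partial order $P$ defines such a matrix $C^P$: the entry $C^P_{tu}$ is $1$ if $t$ precedes $u$, $0$ if $u$ precedes $t$, and $\frac12$ otherwise. A *bucket order* is the partial order given by an ordered partition of $M$.

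A *mixture* is a matrix $D=\sum_i w_iC^{B_i}$, where the $B_i$ are bucket orders, not necessarily distinct, and the weights are nonnegative and sum to 1. Its *cost* is
$$L_1(C,D)=\sum_{t\ne u}|C_{tu}-D_{tu}|.$$

PROBLEM 1. *Given $C$ and a rational $w\in[0,\frac12]$, find bucket orders $B_1,B_2$ minimizing the cost of $wC^{B_1}+(1-w)C^{B_2}$.*

We write $\mathrm{OPT}_w$ for the minimum. In the version with *free weights*, $w$ is also chosen, and the minimum is $\mathrm{OPT}$.

**Example.** Let $P$ consist of the relations $a<b$ and $c<d$. No single bucket order has matrix $C^P$, but the average of the total orders $abcd$ and $cdab$ does. The entry $C^P_{ac}=\frac12$ does not say which component puts $a$ first. However, that component must also put $a$ before $d$. Our reduction links choices of this kind along the edges of a graph.

**Min-UnCut.** For a simple graph $G$, let $U(G)$ be the least number of monochromatic edges in a two-coloring of its vertices. Min-UnCut asks for such a coloring. On $N$ vertices it has an $O(\sqrt{\log N})$-approximation [1], which is the best ratio known to us.

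## 3. PROPERTIES OF THE MODEL

**Mixtures as random orders.** Break the ties of a bucket order once in a fixed way and once in the reverse way. The two resulting total orders average to the bucket order. Hence we have the following.

OBSERVATION 1. *For every mixture $D$ with $k$ components there is a random total order, supported on at most $2k$ explicitly given orders, in which $t$ precedes $u$ with probability $D_{tu}$ for all $t\ne u$.*

**Hardness of approximation.** Let $G$ have vertices $1,\dots,N$ and $m\ge1$ edges, and put $W=m^2$. Each vertex $v$ is represented by two *chains* $X_v$ and $Y_v$ of $W$ items each. Their items $x$ have $\mathrm{lo}(x)=\mathrm{hi}(x)=v$. Each edge $e=uv$ with $u<v$ is represented by one item $z_e$, with $\mathrm{lo}(z_e)=u$ and $\mathrm{hi}(z_e)=v$.

Define $P$ by letting $x$ precede $y$ in the following cases:

1. $x$ and $y$ are in the same chain and $x$ is earlier;
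2. $\mathrm{hi}(x)<\mathrm{lo}(y)$;
3. $y=z_e$ and $x\in X_{\mathrm{lo}(z_e)}$;
4. $x=z_e$ and $y\in Y_{\mathrm{hi}(z_e)}$.

This relation is irreflexive, and every rule implies $\mathrm{hi}(x)\le\mathrm{lo}(y)$. To check transitivity, suppose that $x$ precedes $y$, that $y$ precedes $z$, and that rule 2 does not apply to $x,z$. Then $\mathrm{hi}(x)=\mathrm{lo}(y)=\mathrm{hi}(y)=\mathrm{lo}(z)$. So $y$ is in a chain and neither step uses rule 2. If $y\in X_v$, the first step uses rule 1, and $x$ precedes $z$ by rule 1 or 3. If $y\in Y_v$, the second step uses rule 1, and $x$ precedes $z$ by rule 1 or 4. Thus $P$ is a partial order.

The order of $X_v$ and $Y_v$ will encode the color of $v$. To be fitted exactly, $z_e$ should lie between $X_u$ and $Y_u$ in one component and between $X_v$ and $Y_v$ in the other. The relations among edge items depend on the unknown coloring, but the long chains make these entries cheap by comparison.

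LEMMA 1. *(a) Some average $D$ of two total orders has $L_1(C^P,D)\le W(U(G)+1)$.*

*(b) From any mixture $D$ one can compute, in deterministic polynomial time, a two-coloring of $G$ with at most $L_1(C^P,D)/W$ monochromatic edges.*

PROOF. (a) Let $\chi$ be an optimal coloring with colors $1,2$. The order $T_i$ goes through the vertices in increasing order. At $v$ it lists $X_vY_v$ if $\chi(v)=i$, and $Y_vX_v$ otherwise. For $e=uv$ with $u<v$, insert $z_e$ directly after $X_u$ in $T_{\chi(u)}$, and directly after $X_v$ in the other order. Items inserted at the same place are ordered arbitrarily.

The average agrees with $C^P$ on all pairs of chain items. Now compare $z_e$ with the chains. In both orders it follows $X_u$ and the chains of vertices below $u$, and it precedes the chains of vertices above $v$. It precedes $Y_u$, $X_v$ and the chains of vertices strictly between $u$ and $v$ in exactly one order. All of this agrees with $P$.

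It remains to consider $Y_v$. The item $z_e$ precedes $Y_v$ in both orders if $\chi(u)\ne\chi(v)$, and in one order otherwise. So each monochromatic edge causes an error of $\frac12$ in $2W$ entries. Pairs of edge items add at most $m^2=W$ in total.

(b) Draw a total order $\prec$ as in Observation 1. Independently, for every vertex $v$, draw uniform items $x_v\in X_v$ and $y_v\in Y_v$. Color $v$ by the indicator $J_v=[x_v\prec y_v]$.

Fix an edge $e=uv$ with $u<v$, and write $z=z_e$. We claim that
$$\max(J_u,J_v)\ \ge\ \big([x_u\prec z]-[y_u\prec z]\big)+\big([x_v\prec z]-[y_v\prec z]\big)-[x_v\prec y_u].\tag{1}$$
The first parenthesis is positive only if $x_u\prec z\prec y_u$, which gives $J_u=1$. Likewise, the second is positive only if $J_v=1$. If both are positive, then $x_v\prec z\prec y_u$ and the right side equals 1. This proves (1).

Substitute (1) into the identity
$$[J_u=J_v]=1+J_u+J_v-2\max(J_u,J_v).$$
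The result bounds $[J_u=J_v]$ above by an affine function of seven precedence indicators. If each indicator is replaced by its entry in $C^P$, this function equals
$$1+\tfrac12+\tfrac12-2\big((1-\tfrac12)+(\tfrac12-0)-0\big)=0 .$$
Let $\delta(A,A')$ be the average of $|D_{tt'}-C^P_{tt'}|$ over $t\in A$ and $t'\in A'$. Taking expectations gives
$$\Pr[J_u=J_v]\le 2\!\!\sum_{A\in\{X_u,Y_u,X_v,Y_v\}}\!\!\delta(A,\{z_e\})+2\delta(X_v,Y_u)+\delta(X_u,Y_u)+\delta(X_v,Y_v).$$

Sum this over all edges. A term involving a chain and an edge item has coefficient at most 2. A term involving two chains has coefficient at most $2m\le2W$. In $L_1(C^P,D)$ these terms have coefficients $2W$ and $2W^2$, respectively. Hence the expected number of monochromatic edges is at most $L_1(C^P,D)/W$.

Given $\prec$, the colors are independent and their probabilities are easy to compute. We can therefore try every order in the support and fix the colors by conditional expectations. □

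THEOREM 1. *Let $\rho$ be nondecreasing. Suppose that a polynomial-time algorithm, given the matrix of any partial order on $n$ items, outputs a mixture of cost at most $\rho(n)\,\mathrm{OPT}_{1/2}$. The mixture may have any weights and any number of components. Then Min-UnCut on $N$ vertices has a polynomial-time $2\rho(N^5)$-approximation.*

PROOF. Bipartite graphs can be colored optimally, so assume $U(G)\ge1$. The order $P$ has $2Nm^2+m\le N^5$ items. By Lemma 1(a), $\mathrm{OPT}_{1/2}\le2W\,U(G)$. Apply Lemma 1(b) to the output of the algorithm. □

In particular, a ratio $o(\sqrt{\log n})$ would improve on [1]. The main theorem of [15] states that, for every constant $c>1$, approximating Min-UnCut on simple unweighted graphs within $c$ is NP-hard. It gives the following.

COROLLARY 1. *Unless P = NP, Problem 1 with $w=\frac12$ has no polynomial-time constant-factor approximation. Neither does fitting $k$ bucket orders with free weights, for any $k\ge2$ or for unrestricted $k$. This holds even when the input is a partial order.*

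Without [15], the corollary follows under the Unique Games Conjecture [13]. Theorem 1 also holds, with the same proof, for randomized algorithms and expected cost.

**Number of entries read.** The sublinear running time of [11] is lost as well, with no complexity assumption.

OBSERVATION 2. *For $w=\frac12$ or free weights, any randomized algorithm with a finite expected approximation ratio reads $\Omega(n^2)$ entries in expectation on some input.*

PROOF. Let $P$ have the single relation $t<u$, chosen uniformly at random. Its matrix is the average of two total orders: $t,u$ followed by the other items, and the other items reversed followed by $t,u$. So the algorithm must output $C^P$ with probability 1.

Fix random bits for which it is correct on all these inputs. Until it reads the pair $\{t,u\}$, it sees only $\frac12$ and therefore reads pairs in a fixed sequence. It cannot stop earlier, since it must distinguish $t<u$ from $u<t$. On average it reads at least $\frac12\binom n2$ pairs. □

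## 4. THE COUPLED PIVOT ALGORITHM

### 4.1 Description of the algorithm

A *sign matrix* is a skew-symmetric matrix $s$ with entries in $\{-1,0,1\}$. A bucket order $B$ has the sign matrix with entries $2C^B_{tu}-1$. A triple of items is *valid* in $s$ if $s$ restricts to a bucket order on it.

An item $v$ *decides* a pair $\{t,u\}$ of other items unless $s(v,t)=s(v,u)\ne0$. When it does, it *implies* the sign $\operatorname{sgn}(s(v,u)-s(v,t))$ for $(t,u)$. We use three elementary facts.

- **(F1)** The triple $\{v,t,u\}$ is invalid exactly when $v$ decides $\{t,u\}$ and $s(t,u)$ differs from the implied sign.
- **(F2)** The items of an invalid triple can be named so that $s(t,u),s(u,v),s(v,t)$ are nonnegative and not all zero. This expresses the failure of transitivity of the relation $s\ge0$.
- **(F3)** In every triple, some item decides the opposite pair. Indeed, at most two items are strictly first or strictly last.

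A *labeling* $\lambda=(s_1,s_2)$ consists of two sign matrices. It gives each ordered pair a *label* $(p,q)\in\{-1,0,1\}^2$. We write $H(\lambda,\mu)$ for the number of unordered pairs on which two labelings differ.

Fix $r\in\{\frac13,\frac12\}$. The *class* of the label $(p,q)$ is $rp+(1-r)q$. Thus a mixture with weight $r$ reveals precisely the classes. A triple is *coherent* if, for each of its three pairs, the triple can be made valid in both $s_1$ and $s_2$ by giving that pair alone some label of the same class.

A coherent triple need not be valid. For example, at $r=\frac12$ the matrix $s_1$ may be a directed triangle and $s_2$ its reverse.

LEMMA 2. *A coherent triple that is invalid in one of $s_1,s_2$ is invalid in both. In that case, each of its items implies a label for the opposite pair that has the same class as the actual label.*

PROOF. Suppose the triple is valid in $s_j$ only. By (F3), some item decides its opposite pair in $s_j$. By (F1), a repair of this pair must keep its sign in $s_j$. The repair also keeps the class, so it keeps the other sign, a contradiction.

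Hence the triple is invalid in both matrices. By (F1), every item decides its opposite pair in both, and the only possible repair is the implied label. □

The algorithm maintains two ordered partitions $\Pi_1,\Pi_2$ of $M$, whose parts are *open* or *closed*. A pair is *open* in $\Pi_i$ if its items share an open part. Otherwise it is *settled* in $\Pi_i$, and its sign there is final.

**Algorithm 1** The coupled pivot algorithm.

> Input: a labeling $(s_1,s_2)$. Each $\Pi_i$ starts as the single open part $M$. No pair is marked.
>
> Repeat for $n$ rounds:
> 1. Give every marked pair a new, independent, uniformly random label.
> 2. Pick a pivot $v$ uniformly among the items not yet picked.
> 3. For $i=1,2$: if $v$ is in an open part of $\Pi_i$, split that part into the items $u$ with $s_i(v,u)=-1$, $0$ and $1$, in this order. The middle part, which contains $v$, is closed. The other two are open.
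> 4. Mark every pair that was just settled in some $\Pi_i$ with a sign different from its entry in $s_i$.
>
> Return $\Pi_1,\Pi_2$.

Steps 2 and 3 run the bucket pivot algorithm of [11] on both matrices, with shared pivots. Sharing makes the two errors caused by a coherent triple cancel. Other errors can spread back and forth between the two runs, and step 1 makes them die out.

### 4.2 Theoretical results

Let $I(\lambda)$ be the number of incoherent triples. Let $h(\lambda)\le I(\lambda)$ be the least size of a set of pairs that includes a pair of every incoherent triple. Put
$$R(\lambda)=\min\big\{30\,h(\lambda),\ 45\sqrt{nI(\lambda)}\big\}.$$

THEOREM 2. *Let $\lambda'$ be the labeling of the two bucket orders that Algorithm 1 returns on input $\lambda$.*

*(a) The expected number of pairs whose class differs in $\lambda$ and $\lambda'$ is at most $R(\lambda)$.*

*(b) For the labeling $\lambda^*$ of any two bucket orders, $\mathrm E\,H(\lambda,\lambda')\le R(\lambda)+3H(\lambda,\lambda^*)$.*

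PROOF. A pair that is never marked keeps its label. Say that a triple *fires* in $\Pi_i$ when it lies in an open part of $\Pi_i$, is invalid in the current $s_i$, and contains the pivot. When a pair $\{t,u\}$ is first marked, with pivot $v$, the triple $\{v,t,u\}$ fires in some $\Pi_i$. We call $\{t,u\}$

- *harmless* if the triple had no marked pair and is coherent;
- *primary* if the triple had no marked pair and is incoherent;
- *secondary* if $\{v,t\}$ or $\{v,u\}$ was already marked. Such a marked pair is a *parent* of $\{t,u\}$.

*Harmless pairs keep their class.* By Lemma 2, the triple is also invalid in the other matrix $s_j$. We claim that it still lies in one open part of $\Pi_j$. Otherwise an earlier round either put all three items into a closed part or spread them over several parts. Consider the cycle in (F2). In the first case, its positive sign was settled as $0$. In the second case, some step of the cycle goes to an earlier part and was settled as $-1$. Either way, a pair of the triple would already be marked.

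So the triple fires in both partitions at once. The pair $\{t,u\}$ is settled in both with the implied label, and Lemma 2 shows that its class is unchanged.

*A charging bound.* Fix a pair $e$, a partition $\Pi_i$ and a round $\tau$. After step 1, let $d$ be the number of items in the open part containing $e$ that decide $e$. Let $c\le d$ be the number of them that form an invalid triple with $e$. Both numbers are zero if $e$ is settled.

There are $n_\tau=n-\tau+1$ possible pivots, and they include all items in open parts. So $d/n_\tau$ is the conditional probability that a third item settles $e$ in $\Pi_i$ in this round. This happens at most once, and hence $\mathrm E\sum_\tau d/n_\tau\le1$. Therefore
$$\mathrm E[\text{number of triples containing } e\text{ that fire in }\Pi_i]=\mathrm E\sum_\tau \frac{3c}{n_\tau}\le3.\tag{2}$$

The triple of a harmless pair fires in $\Pi_1$ and is invalid under $\lambda$. It thus contains a pair on which $\lambda$ and $\lambda^*$ differ. By (2), the expected number of harmless pairs is at most $3H(\lambda,\lambda^*)$.

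Let $Z_1$ and $Z_2$ count the primary and secondary pairs. Both claims will follow from $\mathrm E(Z_1+Z_2)\le R(\lambda)$.

*Secondary pairs.* A marked pair is settled in at least one partition. Call it *live* if it is still open in the other partition just after it is first marked. Only live pairs can be parents, and harmless pairs are not live. Let $Z_2'$ count the live secondary pairs.

Suppose that $e=\{a,b\}$ is marked and is open in $\Pi_i$ at the start of round $\tau$. Its new sign in $s_i$ is uniform and independent of all other labels. By (F1), each item that decides $e$ forms an invalid triple with it with probability $\frac23$. So, given the earlier rounds, $\mathrm E\,c=\frac23\mathrm E\,d$.

Each of these $c$ items $x$ can give $e$ the child $\{x,b\}$ if the pivot is $a$, or the child $\{x,a\}$ if the pivot is $b$. At most one of these two pairs is open in the other partition, because $e$ is settled there. Averaging over the pivot, $e$ gets at most $2c/n_\tau$ children in this round, and at most $c/n_\tau$ live children.

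Now sum $d/n_\tau$ over both partitions and all rounds after $e$ is first marked. As before, the expectation of this sum is at most $\Pr[e\text{ is live}]$. Summing over $e$ gives
$$\mathrm EZ_2'\le\tfrac23\,\mathrm E(Z_1+Z_2'),\qquad \mathrm EZ_2\le\tfrac43\,\mathrm E(Z_1+Z_2').$$
Hence $\mathrm EZ_2'\le2\,\mathrm EZ_1$ and $\mathrm E(Z_1+Z_2)\le5\,\mathrm EZ_1$.

*Primary pairs.* Applying (2) in both partitions gives $\mathrm EZ_1\le6h(\lambda)$. It remains to show that $\mathrm EZ_1\le9\sqrt{nI}$, where we may assume $I=I(\lambda)>0$.

Suppose that $\Pi_i$ has open parts of sizes $b_1,b_2,\dots$, so that it has $Q=\sum_k\binom{b_k}2$ open pairs. A pair is settled when either of its items is picked, and by (F3) every triple supplies a deciding item. So the expected number of pairs settled in the round is at least
$$\frac1n\sum_k\left(2\binom{b_k}2+\binom{b_k}3\right)\ \ge\ \frac1{3n}\sum_kb_k\binom{b_k}2\ \ge\ \frac{2Q^2}{3n^2}.$$
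The last step is the Cauchy–Schwarz inequality, using $\sum_k\binom{b_k}2/b_k\le n/2$. By Jensen's inequality, $1/\mathrm EQ$ grows by at least $2/(3n^2)$ per round while $\mathrm EQ>0$.

Thus after $K$ rounds the two partitions together have at most $3n^2/K$ open pairs in expectation. Only these pairs can be marked later. During the first $K$ rounds, an incoherent triple yields at most one primary pair, and only if it contains one of the pivots. Therefore
$$\mathrm EZ_1\le\frac{3KI}n+\frac{3n^2}K .$$
This also holds for $K>n$, since $Z_1\le I$. Take $K=\lceil\sqrt{n^3/I}\,\rceil\le2\sqrt{n^3/I}$. □

We next show how to find a labeling with few incoherent triples.

LEMMA 3. *Fix the class of every pair. Encode its label $(p,q)$ by the Boolean variables $[p\ge0]$ and $[p\ge1]$. The permitted encodings of a pair are described by $O(1)$ clauses with at most two literals. So is the coherence of a triple, given permitted encodings of its pairs.*

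PROOF. The class and $p$ determine $q$. Every relation on two Boolean variables is a 2-CNF, which proves the first claim. Reversing a pair only negates and exchanges its two variables.

Since the classes are fixed, whether $\{t,u\}$ can be repaired in $\{v,t,u\}$ depends only on $\lambda(v,t)$ and $\lambda(v,u)$. If both of their classes have at most two labels, this is again a relation on at most two Boolean variables.

The only larger class occurs at $r=\frac12$ and consists of the labels $(a,-a)$. So let $\lambda(v,t)=(a,-a)$, and let $\sigma$ be the fixed sum of the two signs of $(t,u)$. By (F1), the condition is as follows.

- If $\lambda(v,u)=(b,-b)$, there is no restriction when $\sigma=0$. Otherwise the condition is $a=b\ne0$.
- If $\lambda(v,u)=(1,0)$, the condition is $a\ne0$ for $\sigma=0$, $a\ge0$ for $\sigma=1$, and $a\ge1$ for $\sigma=2$. It is false for $\sigma<0$. For $(0,1)$, the other label in this class, replace $a$ by $-a$. The class of $(-1,0)$ is handled by negating all signs.
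- If the class of $\lambda(v,u)$ has one label, the condition involves only the two variables of $a$.

The condition $a\ne0$ is the implication $[a\ge0]\Rightarrow[a\ge1]$. Each case is therefore a conjunction of $O(1)$ unit clauses and implications between literals. □

For a general weight $w$, the *value* of a label $(p,q)$ is $wp+(1-w)q$. Put
$$\gamma=\min\{|w-\tfrac13|,\ |w-\tfrac12|\},$$
and let $r\in\{\frac13,\frac12\}$ attain this minimum.

LEMMA 4. *Let the values of two distinct labels differ by $\Delta\ge0$.*

*(a) If $w\in[0,\frac12]$ and the second signs differ, then $\Delta\ge\gamma$.*

*(b) If $w\in[\frac14,\frac12]$, then $\gamma\le\Delta\le4\gamma$ for labels of the same class, and $\gamma\le\frac1{12}\le\Delta\le2$ for labels of different classes.*

PROOF. The signed difference is $y+w(x-y)$, where $x,y\in\{-2,\dots,2\}$ are the differences of the two signs. If $x=y$, then $\Delta\ge1$. Otherwise the slope has absolute value between 1 and 4, and the root is one of $-1,0,\frac13,\frac12,\frac23,1,2$.

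The root is $0$ only if $y=0$, and all other roots are at distance at least $\gamma$ from $w$. This gives (a). The labels have the same class exactly when the root is $r$. For $w\in[\frac14,\frac12]$ we have $\gamma\le\frac1{12}$, and every root other than $r$ is at distance at least $\frac1{12}$. This gives (b). □

We use the following theorem of [1]. Given a weighted 2-CNF on $V$ variables, one can find in randomized polynomial time an assignment whose expected violated weight is $O(\sqrt{\log V})$ times the minimum. Rational weights reduce to unit weights in the usual way, by guessing the scale of the optimum, truncating, rounding and repeating clauses. A minimum of zero is found by 2-SAT.

THEOREM 3. *For $w\in[\frac14,\frac12]$, Problem 1 has a randomized polynomial-time algorithm with expected cost*
$$O\Big(n\cdot\min\Big\{\mathrm{OPT}_w\log^{1/2}n,\ \sqrt{\mathrm{OPT}_w}\,\log^{1/4}n\Big\}\Big).\tag{3}$$
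*The hidden constant does not depend on $w$.*

PROOF. Define the cost of any labeling as the sum, over unordered pairs, of the distance between $2C_{tu}-1$ and the value of the label of $(t,u)$. For two bucket orders this equals the cost in Problem 1. Let $\mathrm{dist}(\lambda,\mu)$ be the corresponding sum of distances between the values of two labelings.

Let $\lambda^*$ be the labeling of an optimal solution. Let $\lambda^0$ give each pair a label whose value is nearest to $2C_{tu}-1$. Then
$$\mathrm{cost}(\lambda^0)\le\mathrm{OPT}_w,\qquad \mathrm{dist}(\lambda^0,\lambda^*)\le2\,\mathrm{OPT}_w.\tag{4}$$

Among labelings with the same classes as $\lambda^0$, we seek to minimize
$$\Phi(\lambda)=I(\lambda)/n+\gamma H(\lambda,\lambda^0).$$
By (4) and Lemma 4(b), the classes of $\lambda^0$ and $\lambda^*$ differ on at most $24\,\mathrm{OPT}_w$ pairs, and $\gamma H(\lambda^0,\lambda^*)\le2\,\mathrm{OPT}_w$. Use $\lambda^0$ on those pairs and $\lambda^*$ elsewhere. Every incoherent triple of this labeling contains one of those pairs, and each pair lies in fewer than $n$ triples. Hence $\min\Phi\le26\,\mathrm{OPT}_w$.

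Give weight $1/n$ to the coherence clauses of Lemma 3. Give weight $\gamma$ to unit clauses stating agreement with $\lambda^0$. Enforce the permitted encodings by prohibitively large weights. The violated weight is within a constant factor of $\Phi$, so [1] yields a labeling $\lambda$ with $\mathrm E\,\Phi(\lambda)=O(\mathrm{OPT}_w\sqrt{\log n})$.

Run Algorithm 1 on $\lambda$, and write $\Phi$ and $R$ for $\Phi(\lambda)$ and $R(\lambda)$. Lemma 4(b) and Theorem 2 give, conditionally on $\lambda$,
$$\mathrm{dist}(\lambda^0,\lambda)\le4\Phi,\qquad \mathrm E\,\mathrm{dist}(\lambda,\lambda')\le2R+4\gamma\big(R+3H(\lambda,\lambda^*)\big).$$
Also $\gamma H(\lambda,\lambda^*)\le\Phi+2\,\mathrm{OPT}_w$. The expected cost is therefore $O(\mathrm{OPT}_w+\Phi+R)$.

Since $h(\lambda)\le I(\lambda)\le n\Phi$, we have $R=O(n\min\{\Phi,\sqrt\Phi\})$. Both $\Phi$ and $\mathrm{OPT}_w$ are at most $n^2$, so each is at most $n$ times its square root. Averaging over $\lambda$ and applying Jensen's inequality proves (3). □

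## 5. ALTERNATIVE ALGORITHMS

When $\gamma>0$, the ambiguity can be resolved by rounding alone. Compute $\lambda^0$ as above, and run the bucket pivot algorithm on each of its sign matrices. This is Algorithm 1 without steps 1 and 4.

THEOREM 4. *For $w\in[0,\frac12]\setminus\{\frac13,\frac12\}$, this algorithm has expected cost at most $(1+12/\gamma)\,\mathrm{OPT}_w$.*

PROOF. Let $H_i$ count the pairs on which the $i$th signs of $\lambda^0$ and $\lambda^*$ differ. Every triple that fires in $\Pi_i$ contains such a pair. The proof of (2) still applies, so at most $3H_i$ signs change in expectation, each by at most 2. Hence
$$\mathrm E\,\mathrm{dist}(\lambda^0,\lambda')\le6\big(wH_1+(1-w)H_2\big).$$

A pair whose second signs differ contributes at most 1 to the parenthesis. By Lemma 4(a), it contributes at least $\gamma$ to $\mathrm{dist}(\lambda^0,\lambda^*)$. A pair on which only the first signs differ contributes $w$ to the parenthesis and at least $w$ to the distance. So the parenthesis is at most $\mathrm{dist}(\lambda^0,\lambda^*)/\gamma$. Now apply (4), which holds for every $w$. □

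COROLLARY 2. *The bound (3) is attainable for every $w\in[0,\frac12]$. It is also attainable for free weights, with $\mathrm{OPT}$ in place of $\mathrm{OPT}_w$. In both settings, a two-component mixture of cost zero can be found in deterministic polynomial time whenever one exists.*

PROOF. For $w<\frac14$, Theorem 4 gives ratio at most 145. This implies (3), because $\mathrm{OPT}_w\le n^2$.

For fixed $B_1,B_2$, the cost is piecewise linear in $w$. It is minimized at $0$, at $\frac12$, or at a solution of $wp+(1-w)q=2C_{tu}-1$ with $p\ne q$. For free weights we try these $O(n^2)$ candidates and keep the cheapest output.

If the optimum is zero, the 2-CNF is satisfiable after clauses of weight zero are dropped, and we solve it exactly. The remaining steps have expected cost zero. They therefore give cost zero for every outcome of their random choices, which we may fix arbitrarily. □

## 6. RELATED WORK

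The bucket order problem and its pivot algorithm are due to Gionis et al. [11]; see also [16]. The algorithm adapts that of Ailon, Charikar and Newman [2], and our bound (2) is their charging argument. Fitting a single total order admits an approximation scheme [12].

Closest to our problem is the work of Aledo et al. [3], who call it the Optimal Set of Bucket Orders Problem. They consider both equal and free weights and evaluate a local search method experimentally. We know of no earlier approximation guarantee or superconstant lower bound for two components.

The average of two total orders is the matrix of their intersection, a partial order of dimension at most two [7]. These are also the majority relations of two voters [4]. Such orders are recognized through transitive orientation. For two total orders, coherence amounts to transitivity together with the forcing relation of Gallai [9]. The fact that the remaining directed triangles do no harm goes back to Ghouila-Houri [10]. Theorem 2 extends this principle to ties and to noisy input. Its square-root bound parallels the result of Fox and Sudakov [8] on tournaments with few directed triangles.

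Editing a graph into a comparability graph or a permutation graph is NP-hard [5, 14]. For the related problem of editing a partial order into one of dimension at most two, Theorem 1 and [15] exclude every constant ratio unless P = NP.

By Observation 1, the set of all mixtures is the linear ordering polytope. Membership in it is NP-hard under Turing reductions; see [6] for a recent proof. That concerns general rational points and arbitrarily many components. Our lower bound uses half-integral inputs and a two-component benchmark, for which exact fitting is easy.

## 7. CONCLUSIONS

With equal or free weights, a second bucket order makes fitting at least as hard as Min-UnCut, and allowing further components in the output does not help. Exact two-component fits can nevertheless be found efficiently. The pivot method remains effective once the entries have been attributed coherently to the two sources.

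Two questions remain. For equal or free weights, there is a wide gap between our lower bound and our ratio $O(n\sqrt{\log n})$. By Theorem 2, a polylogarithmic ratio for equal weights would follow from a polylogarithmic approximation for minimizing $h(\lambda)$ over labelings with given classes.

For fixed weights, Corollary 1 and Theorem 4 determine whether a constant ratio exists for every $w$ except $\frac13$, assuming P ≠ NP. That weight is ambiguous only because bucket orders allow ties, and we leave it open.
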